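# Lossless One-Shot Federated Causal Inference Discloses the Patients of Small Sites

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot federated methods aim to match the analysis of the combined data while each site uploads a single summary in place of its records. We show that this aim cannot be met when sites have many fewer patients than covariates. If any one-shot method is asymptotically equivalent to combined-data logistic regression, with or without inverse propensity weights, then the server can reconstruct the covariate vector of almost every patient, up to scale. This holds whatever the form and length of the summaries, and for every sufficiently regular covariate distribution. The server needs no prior knowledge of any patient. Matching a single number, the doubly robust estimate of the average treatment effect, already allows a patient's binary covariates to be completed from a vanishing fraction of them. Conversely, when the site size exceeds the number of covariates by a polynomial factor, we construct lossless one-shot estimators that are differentially private.

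## 1 Introduction

Health data are often held by institutions that may not pool them. Federated inference lets each site upload a summary, from which a server computes an estimate. Ideally, one upload is enough, no precision is lost relative to the combined data, and the summary does not give the records away. Xiong et al. (2021) develop federated versions of the maximum likelihood estimator (MLE), the inverse propensity weighted MLE (IPW-MLE), and the augmented inverse propensity weighted (AIPW) estimator. For a fixed number of large sites and a fixed number of covariates, they show that summaries lose nothing asymptotically. They leave open the cases of high-dimensional nuisance parameters and of many small sites.

These are the cases in which federation is most needed. Consider a drug study that adjusts for thousands of diagnosis codes, in a network where each hospital has a few dozen eligible patients. No hospital can fit the model alone. The usual summaries are also revealing, since the range of a local Hessian is the span of the patients' covariate vectors. One may hope that a better summary, perhaps compressed or randomized, keeps the precision and hides the patients.

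We prove that no such summary exists, and we locate the site size at which this changes. Let $n$ be the number of patients per site and $p$ the number of covariates. We make three contributions.

First, if $n/p\to0$, or if $n$ is bounded, every lossless one-shot version of the logistic MLE or IPW-MLE lets the server reconstruct almost all covariate vectors (Theorem 1). Second, if $n/p\to 0$, a lossless one-shot AIPW estimator narrows almost every covariate vector down to a list that is short enough for a linkage attack (Theorem 2 and Corollary 1). Third, if $p\le n^{1-a}$ for some $a>0$, lossless one-shot estimation is possible under differential privacy, for polynomially many sites (Theorem 3).

The reason for disclosure is as follows. A lossless summary must determine the site's score at the true parameter. A small site knows little about that parameter, so the summary must determine the score at many parameter values. We show that it then also determines the derivatives of the score. The second derivative is a sum of $n$ nearly orthogonal rank-one tensors, one per patient, and it identifies them.

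Our work relates to two streams of literature. The first designs increasingly accurate summaries for a single exchange (Huggins et al., 2017; Jordan et al., 2019; Duan et al., 2020; Montagnani et al., 2026). The second, beginning with Dinur and Nissim (2003), attacks particular releases. Kasiviswanathan et al. (2013) recover one column given the other columns, and Balle et al. (2022) recover one record given the other records. Wang et al. (2023) recover training points from a neural network gradient by tensor decomposition, an idea that our last step shares. Hanada et al. (2026) observe that exact one-shot summaries for linear mixed models can expose patients at small sites.

Closest to our work are results that apply to every accurate algorithm. Accuracy can force the detectability of membership (Dwork et al., 2015; Attias et al., 2024). On specially constructed distributions, it can force high mutual information with the sample (Brown et al., 2021; Feldman et al., 2025). Dagan and Feldman (2020) show that some learning problems need interaction under local privacy. We obtain reconstruction itself, for standard estimators and for each given covariate distribution. We know of no earlier result of this kind for federated inference.

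## 2 Model, Assumptions, and Preliminaries

### 2.1 Model Setup

There are $K$ independent sites. Site $k$ holds a data set $D_k$ of $n$ i.i.d. records, with covariates $X_{ki}\in\mathbb R^p$ drawn from $P_k$. Let $N=Kn$. Limits are taken as $N\to\infty$, and $K$, $n$, $p$ and the $P_k$ may vary with $N$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $I(\cdot\,;\cdot)$ for mutual information. Let $\Lambda(z)=1/(1+e^{-z})$. Constants $C,c>0$ do not depend on $N$.

**Assumption 1 (Covariates).** There is a constant $\kappa\ge1$ such that, for all $k$ and all unit vectors $v$,
$$E_k\exp\{(v^\top X)^2/\kappa\}\le2,\qquad E_k(v^\top X)^2\ge1/\kappa .$$
In addition, $n\max_kP_k(|X|^2<p/\kappa)\to0$.

Covariates may be discrete or dependent, and their distributions may differ across sites. We consider two models.

**Condition 1 (Logit Outcome Model).** The outcome is binary and $\Pr(Y=1\mid X)=\Lambda(X^\top\beta)$. The treatment indicator may be a coordinate of $X$.

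**Condition 2 (Logit Propensity and Linear Outcome Models).** The treatment $W$ is binary and unconfounded, $e(X)=\Pr(W=1\mid X)=\Lambda(X^\top\gamma)$, and $Y=X^\top\beta_W+\mathcal N(0,1)$ with independent noise.

In a *one-shot method*, site $k$ uploads a message $M_k$ computed from $D_k$, private randomness, and a public random variable $U$ that is independent of the data. The estimate is a function of $(U,M_1,\dots,M_K)$. Messages take values in arbitrary standard Borel spaces, so their length is unrestricted.

### 2.2 Target Parameters and Combined-Data Benchmarks

Under Condition 1 the target is $\beta$. Fix weight functions $\varpi_k$ with values in $[1/\kappa,\kappa]$. Unit weights give the MLE, and inverse propensity weights give the IPW-MLE. Define
$$S_k(\beta)=\sum_{i=1}^n\varpi_k(X_{ki})X_{ki}\{Y_{ki}-\Lambda(X_{ki}^\top\beta)\},\qquad H(\beta)=\frac1K\sum_kE_k[\varpi_k(X)\Lambda'(X^\top\beta)XX^\top].$$
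An estimator $\hat\beta$ is *lossless* if
$$\Big|\hat\beta-\beta-H(\beta)^{-1}\frac1N\sum_kS_k(\beta)\Big|=o_P\big(\sqrt{p/N}\big).\tag{1}$$

Under Condition 2 the target is the average treatment effect $\tau=K^{-1}\sum_kE_kX^\top(\beta_1-\beta_0)$. The AIPW score is
$$\phi=X^\top(\beta_1-\beta_0)+\frac{W(Y-X^\top\beta_1)}{e(X)}-\frac{(1-W)(Y-X^\top\beta_0)}{1-e(X)} .$$
An estimator $\hat\tau$ is *lossless* if
$$\hat\tau-\frac1N\sum_{k,i}\phi_{ki}=o_P(N^{-1/2}).\tag{2}$$

We require (1) and (2) uniformly over parameters in each ball of fixed radius, but only for the given $P_1,\dots,P_K$. They are the usual expansions of the combined-data estimators. In fixed dimension, a regular estimator has the limit law of the MLE only if it has the MLE's expansion (van der Vaart, 1998, Lemma 8.14).

### 2.3 Disclosure

An attack produces a finite list $\mathcal L_k\subset\mathbb R^p$ for each site. We measure its success by
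$$\mathrm{Disc}=\frac1N\sum_{k,i}\max_{v\in\mathcal L_k}\cos^2(X_{ki},v)\in[0,1],$$
where a cosine with the zero vector is $0$. For covariates in $\{\pm1\}^p$, $\mathrm{Disc}\to1$ means that almost every patient's vector is recovered in all but $o(p)$ entries, up to one overall sign.

A message is $(\varepsilon,\delta)$-*differentially private* if replacing one record raises the probability of any event from $q$ to at most $e^\varepsilon q+\delta$. The next proposition shows that disclosure cannot arise by chance, even with lists of size $e^{o(p)}$.

**Proposition 1.** *Suppose Assumption 1 holds and each list has at most $e^\omega$ elements.*

*(a) If the lists are computed from a transcript of $B$ bits, possibly interactive, then $E\,\mathrm{Disc}\le\kappa^2(B/N+\omega+1)/p+o(1)$.*

*(b) If they are computed from $(\varepsilon,\delta)$-differentially private one-shot messages with $\varepsilon\le 1$, then $E\,\mathrm{Disc}\le e\kappa^2(\omega+1)/p+\delta+o(1)$.*

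## 3 Federated Estimators

This section constructs the private estimators for large sites. Suppose $p\le n^{1-a}$ and $K\le n^A$ for constants $a\in(0,1)$ and $A>0$. Set
$$L=\log n,\qquad\varepsilon=n^{-a/8},\qquad\delta=e^{-L^2},\qquad J=\lceil2(1+A)/a\rceil .$$

Averaging across sites reduces variance but not bias, so each site must produce an almost unbiased estimate. We combine noisy gradient descent (Cai et al., 2021), stochastic inversion of the Hessian (Agarwal et al., 2017), and Taylor expansion with independent copies (Koltchinskii and Li, 2023).

### 3.1 Private Federated MLE

Consider a regression $E[y\mid x]=g(x^\top\theta)$, where $g$ is $\Lambda$ or the identity and $|\theta|\le R$.

A *query* $Q[f]$ with scale $s$ takes $m$ unused records and clips each vector $xf(x,y)$ to norm $s\sqrt p\,n^{a/8}$. It averages these vectors and adds $\mathcal N(0,\sigma^2I_p)$ noise, with $\sigma=4Ls\sqrt p\,n^{a/8}/(m\varepsilon)$. Unless stated otherwise, $s=1$ and $m=\lfloor n/L^2\rfloor$. With a small constant step size $\alpha$, each site proceeds as follows.

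1. **Pilot.** Starting from $0$, repeat $t\leftarrow t+\alpha Q[y-g(x^\top t)]$ for $\lceil CL\rceil$ steps, projecting onto $\{|t|\le R\}$ after each step. Call the result $\tilde\theta$.

2. **Solver.** Given $v$, start from $w=0$ and repeat $w\leftarrow w+\alpha\{v-Q[g'(x^\top\tilde\theta)x^\top w]\}$ for $\lceil CL\rceil$ steps, with scale $|w|$. Call the result $\mathcal S(v)$.

3. **Bias removal.** Let $\Delta_0=0$. To compute $\Delta_{t+1}$, first compute $J$ copies $\Delta_t^{(1)},\dots,\Delta_t^{(J)}$ on fresh records. Then set $\Delta_{t+1}=\mathcal S(Q[f])$, where
$$f=y-g(x^\top\tilde\theta)-\sum_{j=2}^J\frac{g^{(j)}(x^\top\tilde\theta)}{j!}\prod_{l=1}^jx^\top\Delta_t^{(l)}.\tag{3}$$

There are $O(L)$ queries, and together they use $O(n/L)$ records. We give all remaining records to the query $Q[f]$ that defines $\Delta_J$. The site uploads $\hat\theta_k=\tilde\theta+\Delta_J$, and the server averages the uploads.

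### 3.2 Private Federated AIPW Estimator

Each site estimates $\gamma$ by Step 1. It estimates $\beta_w$, for $w=0,1$, by Steps 1–3 applied to $(x,y)=1\{W=w\}(X,Y)$, with the default $m$ in every query. The three fits use disjoint records, as in Newey and Robins (2018).

On the remaining $m'$ records, the site averages the estimated AIPW scores, clipped at $\pm n^{a/8}$. It adds Gaussian noise with standard deviation $4Ln^{a/8}/(m'\varepsilon)$ and uploads this number. The server averages the uploads.

## 4 Asymptotic Results

The attacks below may depend on the method and on the population quantities $P_k$ and $\varpi_k$. They do not know the parameters. All proofs are in the Appendix.

### 4.1 Federated MLE and IPW-MLE

**Theorem 1 (Reconstruction).** *Suppose Assumption 1 and Condition 1 hold, $p^2/N\to0$, and either $n/p\to0$ or $n$ is bounded. Draw $\beta$ by rounding a $\mathcal N(0,I_p/p)$ vector to the grid $N^{-1/4}\mathbb Z^p$. For every one-shot method satisfying (1), there is a randomized map from $(U,M_1,\dots,M_K)$ to lists of $n$ vectors per site such that*
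$$E\,\mathrm{Disc}\to1 .$$

The attack rounds $\hat\beta$ to the grid and then samples a data set for each site from its conditional distribution given that site's message. The theorem says that this synthetic data set essentially contains the real patients. Because $\mathrm{Disc}\le1$, the conclusion holds for all but a vanishing prior fraction of the values of $\beta$.

**Remark 1.** Some methods begin with a broadcast from a lead site (Jordan et al., 2019; Duan et al., 2020). Theorem 1 remains true if $U$ also contains the entire data set of an additional site with $O(n)$ records.

**Remark 2.** The restriction to one upload is essential. Suppose that each site exchanges $O(\log N)$ vectors with $O(\log N)$ bits per entry, as in gradient descent on the combined likelihood. If $\log^2N\ll n\ll p$, Proposition 1 gives $E\,\mathrm{Disc}\to0$ for all lists of size $e^{o(p)}$.

### 4.2 Federated AIPW

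One might expect a scalar target to need much less information than $p$ coefficients. The next theorem shows that it does not.

**Theorem 2 (List Reconstruction).** *Suppose Assumption 1 and Condition 2 hold, $n/p\to0$, and $\omega/n\to\infty$. Draw $\gamma\sim\mathcal N(0,I_p/p)$ and $\beta_0=\beta_1\sim\mathcal N(0,\lambda I_p/p)$ independently, where $\lambda>0$ is a small constant depending only on $\kappa$. For every one-shot method satisfying (2), there are randomized maps from $(U,M_k)$ to lists $\mathcal L_k$ of at most $e^\omega$ vectors such that $E\,\mathrm{Disc}\to1$.*

We may take $\omega=o(p)$. Without the messages, lists of this size give $E\,\mathrm{Disc}\to0$ by Proposition 1. A little outside information selects the right entry.

**Corollary 1 (Linkage).** *In Theorem 2, let the covariates lie in $\{\pm1\}^p$ and let $d/n\to\infty$. Choose a patient uniformly at random. Suppose an attacker sees $U$, the message of the patient's site, and $d$ coordinates of the patient's covariate vector, at positions sampled independently and uniformly. With probability tending to one, the attacker recovers all but $o(p)$ coordinates. In particular, this is possible with $d=o(p)$.*

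### 4.3 Private Federation with Large Sites

**Theorem 3.** *Suppose Assumption 1 holds, $p\le n^{1-a}$ and $K\le n^A$. Run the methods of Section 3 with $R\to\infty$ sufficiently slowly. Every upload is $(n^{-a/8},e^{-\log^2n})$-differentially private, and the following hold.*

*(a) Under Condition 1, with unit weights and $P_1=\dots=P_K$, the private federated MLE satisfies (1).*

*(b) Under Condition 2, with arbitrary $P_1,\dots,P_K$, the private federated AIPW estimator satisfies (2).*

*Neither method needs to know the covariate distributions.*

Suppose $n=p^b$ and $K$ is a sufficiently large power of $p$. For $b<1$, every lossless one-shot method discloses almost every patient. For $b>1$, in the settings of Theorem 3, losslessness is compatible with a privacy parameter that tends to zero. The threshold exponent $b=1$ is therefore sharp.

## 5 Conclusion

When sites are small relative to the model, a single upload, the precision of the combined data, and the protection of patients cannot be had together. Such a network must use more rounds, accept a loss of precision, or hide individual messages from the server, for example by secure aggregation. When sites are polynomially larger than the model, all three are attainable.

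Our results leave three questions open. First, the attacks sample from a posterior, and we do not show that they are computationally efficient. Second, we do not settle the window between $n\asymp p$ and $n=p^{1+o(1)}$. Third, we do not determine how much disclosure is forced when a constant factor of efficiency may be lost.

## Appendix A: Proofs

### A.1 Auxiliary Results

We use the Donsker–Varadhan inequality,
$$E_Pf\le\mathrm{KL}(P\|Q)+\log E_Qe^f.\tag{4}$$

**Proof of Proposition 1.** Let $Z=\max_{v\in\mathcal L_k}(X_{ki}^\top v)^2/(\kappa|v|^2)$. If the list is independent of $X_{ki}$, then $Ee^Z\le2e^\omega$. So in general (4) gives $EZ\le I(X_{ki};\mathcal L_k)+\omega+1$. When $|X_{ki}|^2\ge p/\kappa$, the largest squared cosine is at most $\kappa^2Z/p$.

The $X_{ki}$ are independent, so their mutual informations with the transcript, given $U$, sum to at most $B$. This proves (a). For (b), condition on the parameters and replace the record by an independent copy. The resulting list is independent of $X_{ki}$, and differential privacy compares the two expectations. ∎

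**Lemma 1.** *Let $\mathbf X$ be the $n\times p$ covariate matrix of a site.*

*(a) $\Pr\{\|\mathbf X\|^2>C(n+p+t)\}\le e^{-t}$ for $t\ge0$.*

*(b) If $n\le p$, the off-diagonal part of $\mathbf X\mathbf X^\top$ has expected operator norm at most $C\sqrt{np}$.*

*(c) If $w$ is positive and continuous and $|t|\le R$, then $E_k[w(X^\top t)XX^\top]\succeq cI_p$, with $c$ depending on $w$, $R$ and $\kappa$.*

**Proof.** Let $\mathbf Z$ be an $m\times q$ matrix whose independent rows satisfy $E\exp\{(v^\top Z_i)^2/s\}\le2$ for all unit $v$. Then $E\exp(|\mathbf Zv|^2/s)\le2^m$. A $1/2$-net with $5^q$ points gives $\|\mathbf Z\|^2\le Cs(m+q+t)$ with probability at least $1-e^{-t}$. This proves (a).

For (b), the off-diagonal part is four times the average, over subsets $T\subset\{1,\dots,n\}$, of the zero-padded block $\mathbf X_T\mathbf X_{T^c}^\top$. Given $\mathbf X_{T^c}$, the preceding bound applies to this block with $s=\kappa\|\mathbf X_{T^c}\|^2$ and $m+q=n$. Now use (a).

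For (c), Cauchy–Schwarz gives $E_k[(v^\top X)^21\{|X^\top t|>z\}]\le1/(2\kappa)$ for a large constant $z$, and $w$ is bounded below on $[-z,z]$. ∎

The next lemma shows that errors at different sites cannot cancel.

**Lemma 2.** *Let $\vartheta$ be the random parameter and let $Z=\sum_kZ_k$, where $Z_k$ is a function of $(\vartheta,D_k)$. Let $\mathcal G=\sigma(\vartheta,U,M_1,\dots,M_K)$. Suppose $E|Z|^4\le Cs^2$ and $|Z-\hat Z|=o_P(\sqrt s)$ for some $\mathcal G$-measurable $\hat Z$. Then*
$$\sum_kE\big|Z_k-E[Z_k\mid\vartheta,U,M_k]\big|^2=o(s).$$

**Proof.** Let $Z'$ be a conditionally independent copy of $Z$ given $\mathcal G$. Both are within $o_P(\sqrt s)$ of $\hat Z$, so the fourth moment bound gives $E|Z-Z'|^2=o(s)$.

Given $(\vartheta,U)$, the pairs $(D_k,M_k)$ are independent. Hence, given $\mathcal G$, the $D_k$ are independent, and the law of $D_k$ depends only on $(\vartheta,U,M_k)$. So $E|Z-Z'|^2$ is twice the displayed sum. ∎

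**Lemma 3.** *Let $h$ be a random variable such that $D$ and $U$ are independent given $h$. Let $M$ be generated from $(D,U)$ and independent randomness. Let $D'$ be a conditionally independent copy of $D$ given $(h,U,M)$. Then*
$$I(h;D,D')\le I(h;U)+2I(h;D).$$

**Proof.** By the chain rule,
$$I(h;D,D')\le I(h;U)+I(h;D,M\mid U)+I(h;D'\mid D,M,U).$$
The second term equals $I(h;D\mid U)$, which is at most $I(h;D)$ by conditional independence. The third term is at most $I(h,D;D'\mid M,U)=I(h;D'\mid M,U)$. This is at most $I(h;D',M\mid U)$, which equals the second term. ∎

### A.2 Matching Scores Force Matching Patients

Let $\theta\sim\mathcal N(0,I_p)$. Let $D$ be the data set of a uniformly chosen site, including its index, and suppose that the index and the covariates $X_1,\dots,X_n$ are independent of $\theta$. Suppose $D$ determines weights $\varpi_i\in[1/\kappa,\kappa]$ and vectors $u_i=\pm X_i/\sqrt p$. The signs need not be independent of $\theta$.

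Let $(\theta,D')$ have the same law as $(\theta,D)$, and use primes for quantities computed from $D'$. For $\psi=\Lambda$ or $\psi(z)=e^{-z}$, define
$$F_m(\theta)=\sum_i\varpi_i\psi^{(m)}(u_i^\top\theta)\,u_i^{\otimes(m+1)}-\sum_j\varpi_j'\psi^{(m)}(u_j'^\top\theta)\,u_j'^{\otimes(m+1)}.$$
Then $F_{m+1}$ is the derivative of $F_m$.

**Proposition 2.** *Suppose $n/p\to0$, $I(\theta;D,D')\le Cn$, and $E|F_0(\theta)-v|^2=o(n)$ for some function $v$ of $(D,D')$. Then*
$$\frac1n\sum_iE\max_j\cos^2(X_i,X_j')\to1 .$$

**Proof.** *Step 1: moments.* Let $\mathbf A$ have rows $u_i$. By Lemma 1(a), every moment of $\|\mathbf A\|$ is bounded. The Gram matrix of the tensors $u_i^{\otimes l}$ is the $l$-th entrywise power of $\mathbf A\mathbf A^\top$, and the operator norm is submultiplicative for entrywise products. Hence, for any coefficient vector $\mathbf c$,
$$\Big|\sum_i\mathbf c_iu_i^{\otimes l}\Big|\le\|\mathbf A\|^l|\mathbf c|.\tag{5}$$

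If $\zeta$ is a centered Gaussian vector with covariance at most $I_p$, independent of $X_i$, then
$$E\exp(q|u_i^\top\zeta|)\le2E\exp\{\kappa q^2|\zeta|^2/(4p)\}=O(1)\tag{6}$$
for each fixed $q>0$. Finally, $|\psi^{(m)}(z)|\le Ce^{|z|}$ for $m\le3$.

*Step 2: differentiation.* Let $m\in\{0,1\}$. We claim that if $E|F_m(\theta)-v|^2\le\eta^2n$, with $0<\eta\to0$ and $v$ a function of $(D,D')$, then $E|F_{m+1}(\theta)|^2=o(n)$.

Write $\theta=\bar\theta+\sqrt\eta\,\xi$, where $\bar\theta\sim\mathcal N(0,(1-\eta)I_p)$ and $\xi\sim\mathcal N(0,I_p)$ are independent. Generate this decomposition independently of $(D,D')$ given $\theta$. View $\mathbf B=F_{m+1}(\bar\theta)$ as a linear map on $\mathbb R^p$.

Expand each of the two sums in $F_m$ around $\bar\theta$. Each remainder involves only one data set, whose covariates are independent of $(\bar\theta,\xi)$. So (5), (6) and Hölder's inequality give
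$$E|F_m(\theta)-F_m(\bar\theta)-\sqrt\eta\,\mathbf B\xi|^2\le C\eta^2n,\qquad E|F_{m+1}(\theta)-\mathbf B|^2\le C\eta n.\tag{7}$$
With $w=\{v-F_m(\bar\theta)\}/\sqrt\eta$, it follows that $E|\mathbf B\xi-w|^2\le C\eta n$.

The pair $(\mathbf B,w)$ is a function of $(\bar\theta,D,D')$, and
$$I(\xi;\bar\theta,D,D')=I(\xi;D,D'\mid\bar\theta)\le I(\theta;D,D')\le Cn.$$
For fixed $(\mathbf B,w)$ and a standard normal vector $\zeta$, Gaussian integration gives
$$E\exp\{-|\mathbf B\zeta-w|^2/(2\eta)\}\le\det(I_p+\mathbf B^\top\mathbf B/\eta)^{-1/2}.$$
Applying (4) conditionally on $(\bar\theta,D,D')$ therefore yields
$$E\log\det(I_p+\mathbf B^\top\mathbf B/\eta)\le2I(\xi;\bar\theta,D,D')+E|\mathbf B\xi-w|^2/\eta\le Cn.$$

Let $\sigma_l$ be the singular values of $\mathbf B$, and let $\nu$ count those above $\eta^{1/4}$. The last display gives $E\nu\le Cn/\log(1/\eta)=o(n)$.

The map $\mathbf B$ has rank at most $2n$. Its unprimed part is $\mathbf V^\top\mathrm{diag}(\mathbf c)\mathbf A$, where $\mathbf V$ has rows $u_i^{\otimes(m+1)}$ and $\mathbf c_i=\varpi_i\psi^{(m+1)}(u_i^\top\bar\theta)$. By (5), this part has Schatten 4-norm at most $\|\mathbf A\|^{m+2}(\sum_i\mathbf c_i^4)^{1/4}$, and likewise for the primed part. So $E\sum_l\sigma_l^4\le Cn$, and
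$$E|\mathbf B|^2\le2n\sqrt\eta+\Big(E\nu\cdot E\sum_l\sigma_l^4\Big)^{1/2}=o(n).$$
With (7), this proves the claim. Applying the claim twice gives $E|F_2(\theta)|^2=o(n)$.

*Step 3: matching.* Let $\mathbf G$ and $\mathbf G'$ be the Gram matrices of the normalized vectors $u_i/|u_i|$ and $u_j'/|u_j'|$. By Assumption 1 and Lemma 1(b), there is $\rho\to0$ such that the following event $\mathcal E$ has probability tending to one: all $|u_i|^2$ and $|u_j'|^2$ are at least $1/\kappa$, and both $\|\mathbf G-I_n\|$ and $\|\mathbf G'-I_n\|$ are at most $\rho$.

Put
$$a_i=\varpi_i\psi''(u_i^\top\theta)|u_i|^3,\qquad q_{ij}=\cos(u_i,u_j'),\qquad r_i=\max_j|q_{ij}|.$$
On $\mathcal E$, every row and column of $(q_{ij}^2)$ sums to at most $1+\rho$. Also, the entrywise cubes of $\mathbf G$ and $\mathbf G'$ are at least $(1-\rho)I_n$. Using $2|a_ia_j'|\le a_i^2+a_j'^2$, we obtain
$$\begin{aligned}|F_2(\theta)|^2&\ge(1-\rho)(|a|^2+|a'|^2)-\sum_{i,j}(a_i^2+a_j'^2)|q_{ij}|^3\\&\ge\sum_ia_i^2(1-r_i)-2\rho(|a|^2+|a'|^2).\end{aligned}$$

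Since $E|a|^2=E|a'|^2\le Cn$, it follows that $a_i^2(1-r_i)\to0$ in probability for a uniformly chosen $i$. Given $X_i$, the variable $X_i^\top\theta/\sqrt p$ is $\mathcal N(0,|u_i|^2)$, and both $|u_i|$ and $1/|u_i|$ are $O_P(1)$. As $\psi''$ is continuous and has at most one zero, $1/|a_i|=O_P(1)$. Hence $r_i\to1$ in probability. ∎

**Proposition 3.** *For $\psi=\Lambda$, Proposition 2 also holds with $n$ and $p$ fixed in place of $n/p\to0$, provided $v$ is tight.*

**Proof.** Pass to a subsequence along which $\theta$, $v$ and all the vectors and weights converge jointly in law. In the limit, $F_0(\theta)=v$ and all the vectors are nonzero, almost surely.

Mutual information is weakly lower semicontinuous. So in the limit, $\theta$ has finite mutual information with the other variables, and its conditional law given them is absolutely continuous. The analytic function $F_0-v$ thus vanishes on a set of positive Lebesgue measure, and hence everywhere.

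Fix $z\in\mathbb R^p$ and put $s_i=|u_i^\top z|$. Differentiating $t\mapsto z^\top F_0(tz)$ gives, for all $t$,
$$\sum_i\varpi_is_i^2\Lambda'(ts_i)=\sum_j\varpi_j's_j'^2\Lambda'(ts_j').$$
For $s>0$, $\Lambda'(ts)\sim e^{-ts}$ as $t\to\infty$. The two sides must therefore give the same total weight to each $s>0$, since otherwise the smallest discrepant value would dominate.

So for each $i$, every $z$ is orthogonal to $u_i$ or to some $u_i\pm u_j'$. Finitely many proper subspaces cannot cover $\mathbb R^p$, so $u_i=\pm u_j'$ for some $j$. The continuous mapping theorem completes the proof. ∎

### A.3 Proof of Theorem 1

Let $\beta$ be the rounding of $\theta/\sqrt p$, where $\theta\sim\mathcal N(0,I_p)$. Then $|\beta-\theta/\sqrt p|\le\sqrt pN^{-1/4}\to0$. Since $|\beta|=O_P(1)$, expansion (1) holds under the prior.

Given $\beta$, the vector $\sum_kS_k(\beta)$ is a sum of $N$ independent centered vectors with fourth moments at most $Cp^2$. Its fourth moment is therefore at most $C(Np)^2$. Since $\|H(\beta)\|\le C$, (1) shows that it equals $NH(\beta)(\hat\beta-\beta)+o_P(\sqrt{Np})$.

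Choose $k$ uniformly, let $D=D_k$, and draw a conditionally independent copy $D'$ given $(k,\beta,U,M_k)$. Lemma 2 with $s=Np$ gives
$$E|S_k(\beta)-S_k'(\beta)|^2=o(np).$$
The covariates are independent of $\theta$ and $n=O(p)$, so Lemma 1(a) gives
$$E|S_k(\beta)-S_k(\theta/\sqrt p)|^2\le CE\Big[\|\mathbf X\|^2\sum_i\{X_i^\top(\beta-\theta/\sqrt p)\}^2\Big]=o(np).$$
The same bound holds for $D'$. Therefore $E|F_0(\theta)-v|^2=o(n)$, with
$$\psi=\Lambda,\qquad u_i=X_i/\sqrt p,\qquad v=\sum_i\varpi_iY_iu_i-\sum_j\varpi_j'Y_j'u_j' .$$

The data depend on $\theta$ only through $\beta$, so $D'$ is also a conditionally independent copy of $D$ given $(k,\theta,U,M_k)$. The outcomes are binary, so $I(\theta;D_k)\le n\log2$. Lemma 3, applied for each $k$, gives $I(\theta;D,D')\le Cn$. This also holds in the setting of Remark 1, where $I(\theta;U)=O(n)$.

Along subsequences, either $n/p\to0$ or both $n$ and $p$ are fixed. Propositions 2 and 3 then show that the covariate vectors of the copies $D_k'$ form lists with $E\,\mathrm{Disc}\to1$.

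It remains to draw the copies without knowing $\beta$. By (1) and Lemma 1(c),
$$|\hat\beta-\beta|=O_P(\sqrt{p/N})=o_P(N^{-1/4}).$$
So rounding $\hat\beta$ to the grid returns $\beta$ with probability tending to one. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

*Step 1: the site's score is determined.* Write $\gamma=\theta/\sqrt p$, $\beta=\beta_0=\beta_1$, $T_i=2W_i-1$ and $u_i=T_iX_i/\sqrt p$. The sum of a site's AIPW scores is
$$\Phi=\sum_iT_i(1+e^{-u_i^\top\theta})Y_i-\sqrt p\,\beta^\top G,\qquad G=\sum_i(1+e^{-u_i^\top\theta})u_i.$$
Given the parameters, the scores are independent and centered. By (6), their fourth moments are bounded. Lemma 2 with $s=N$ therefore gives a function $f$ such that, at a uniformly chosen site,
$$\Phi-f(k,\theta,\beta,U,M_k)=o_P(\sqrt n).\tag{8}$$

*Step 2: from a scalar to a vector.* By Lemma 1(a), choose $\lambda$ so that the event $\mathcal A=\{\lambda\|\mathbf X\|^2\le p/2\}$ has probability tending to one.

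We define an auxiliary law for the chosen site. Let $b=\beta+\beta^\circ$, where $\beta^\circ$ is an independent copy of $\beta$. Generate covariates and treatments as before. Let the outcome vector be $\mathbf Xb$ plus centered Gaussian noise, with covariance $I_n-\lambda\mathbf X\mathbf X^\top/p$ on $\mathcal A$ and $I_n$ otherwise.

On $\mathcal A$, integrating out $\beta^\circ$ gives outcomes $\mathcal N(\mathbf X\beta,I_n)$. So the true and auxiliary laws of $(k,\theta,\beta,D_k,U,M_k)$ are $o(1)$ apart in total variation. We work under the auxiliary law from now on.

Given $b$, the vector $\beta$ is $\mathcal N(b/2,\lambda I_p/(2p))$ and is independent of $(k,\theta,D_k,U,M_k)$. Let $h=(\theta,b)$ and $D=D_k$. Draw a conditionally independent copy $D'$ given $(k,h,U,M_k)$, independently of $\beta$. Then (8) holds for both data sets, so $\Phi-\Phi'=o_P(\sqrt n)$.

Given $(h,D,D')$, the difference $\Phi-\Phi'$ is Gaussian with variance $\lambda|G-G'|^2/2$. A Gaussian with standard deviation $\sigma$ lies in $[-t,t]$ with probability at most $t/\sigma$. Hence $|G-G'|=o_P(\sqrt n)$. By (5) and (6), $E|G|^4\le Cn^2$, so $E|G-G'|^2=o(n)$.

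The treatments are binary and the noise covariance is at least $I_n/2$. Therefore
$$I(h;D)\le n\log2+E|\mathbf Xb|^2\le Cn,\tag{9}$$
and Lemma 3 gives $I(\theta;D,D')\le Cn$. Apply Proposition 2 with $\psi(z)=e^{-z}$ and $v=\sum_ju_j'-\sum_iu_i$. It gives $\eta\to0$ such that, with probability tending to one,
$$\frac1n\sum_i\max_j\cos^2(X_i,X_j')\ge1-\eta.\tag{10}$$

*Step 3: removing $h$.* Write $D'$ as a function of $(k,U,M_k,h,\zeta)$, where $\zeta$ is an independent seed. Let $\ell$ be the density of the posterior of $(h,\zeta)$ given $(D,U,M_k)$, with respect to its prior. By (9), $E(\log\ell)_+\le Cn+1$. Hence $\Pr(\ell>e^{\omega/3})\to0$.

Consider the set of $(h,\zeta)$ for which (10) holds and $\ell\le e^{\omega/3}$. With probability tending to one, this set has posterior mass at least $1/2$, and hence prior mass at least $e^{-\omega/3}/2$.

Draw $\lfloor e^{\omega/2}\rfloor$ independent pairs $(h,\zeta)$ from the prior. Let $\mathcal L_k$ contain the covariate vectors of all the resulting data sets. With probability tending to one, some pair satisfies (10). The list uses only $(U,M_k)$, and its size is at most $ne^{\omega/2}\le e^\omega$ for large $N$. ∎

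**Proof of Corollary 1.** Choose $\omega$ with $n\ll\omega\ll d$. Replace each $v\in\mathcal L_k$ by the two vectors $\pm\mathrm{sign}(v)$. If $|\cos(X,v)|\ge1-\eta$, one of them differs from $X$ in at most $2\eta p$ entries.

By Hoeffding's inequality and a union bound over $2e^\omega$ candidates, the $d$ observed coordinates estimate all normalized Hamming distances to $X$ with uniform error $o_P(1)$. Output the candidate with the smallest estimated distance. ∎

### A.5 Proof of Theorem 3

*Privacy.* For $\varepsilon<1$, Gaussian noise with standard deviation above $\sqrt{2\log(1.25/\delta)}/\varepsilon$ times the Euclidean sensitivity gives $(\varepsilon,\delta)$-differential privacy (Dwork and Roth, 2014, Theorem A.1). Each query meets this requirement, as does the final AIPW average. Each record enters only one of these computations. With the other records fixed, everything afterwards is post-processing.

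*Conventions.* It suffices to prove losslessness for each fixed $R$, since a diagonal argument then lets $R$ grow. Put $r=\sqrt{p/n}\le n^{-a/2}$. Write $Z=\tilde O(s)$ if every fixed $L^q$ norm of $|Z|$ is at most $s$ times a power of $L$, for large $n$.

We analyze the methods without clipping. A query then has conditional mean $E[xf]$. By the Marcinkiewicz–Zygmund inequality in Hilbert space, its error has conditional $L^q$ norm at most
$$C_qL^3\big(r\|f\|_{L^{2q}}+r^{3/2}s\big).\tag{11}$$
The second term is the privacy noise, where we used $r^2n^{a/4}\le r^{3/2}$.

The bounds below show that $|xf|/(s\sqrt p)$ and the estimated AIPW scores are $\tilde O(1)$. Markov's inequality with a large $q$, and a union bound over the $N\le n^{1+A}$ records, show that clipping changes nothing with probability tending to one.

*Pilot and solver.* By Lemma 1(c), $H(t)=E[g'(x^\top t)xx^\top]$ lies between $cI_p$ and $CI_p$ for $|t|\le R$. This includes the regressions within treatment arms. For small $\alpha$, the noiseless iterations in Steps 1 and 2 are therefore contractions. By (11), $\Delta:=\theta-\tilde\theta=\tilde O(r)$.

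Write $H=H(\tilde\theta)$. The solver's recursion is linear in conditional mean, and each of its errors is $\tilde O(r)|w|$. With a large enough constant in the number of steps, conditionally on $(\tilde\theta,v)$,
$$E\,\mathcal S(v)=H^{-1}v+O(|v|/N),\qquad\mathcal S(v)=H^{-1}v+\tilde O(r|v|).\tag{12}$$

*Bias.* By induction, (11) and (12) give $\Delta_t=\tilde O(r)$ for $t\le J$. Let $\mu_t=E[\Delta_t\mid\tilde\theta]$. The copies in (3) are independent given $\tilde\theta$, so $\mu_{t+1}=\Psi(\mu_t)+\tilde O(1/N)$, where
$$\Psi(v)=H^{-1}E\Big[x\Big\{y-g(x^\top\tilde\theta)-\sum_{j=2}^J\frac{g^{(j)}(x^\top\tilde\theta)}{j!}(x^\top v)^j\Big\}\Big].$$

Taylor's theorem and the bound $|E[xf]|\le C\|f\|_{L^2}$ give
$$\Psi(\Delta)=\Delta+O(|\Delta|^{J+1}),\qquad|\Psi(v)-\Psi(v')|\le C(z+z^{J-1})|v-v'|,$$
where $z=|v|+|v'|$. Induction and Hölder's inequality yield $\mu_t-\Delta=\tilde O(r^{t+1}+1/N)$ for $t\le J$. Since $r^J\le1/N$, we conclude that $E\hat\theta_k-\theta=\tilde O(1/N)$.

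*Part (a).* In the large query, write $f=\{y-g(x^\top\theta)\}+f_1$. Then $f_1=\tilde O(r)$ and $E[xf_1]=H\Delta+\tilde O(r^2)$. Also $\|H-H(\theta)\|\le C|\Delta|$. This query uses $n-o(n)$ records, so (11) and (12) give
$$\hat\theta_k=\theta+H(\theta)^{-1}S_k(\theta)/n+\rho_k,\qquad E|\rho_k|^2=o(r^2),\qquad E\rho_k=\tilde O(1/N).$$
The $\rho_k$ are independent, and $H(\theta)$ is the same at every site. The average of the $\rho_k$ therefore has mean square $o(r^2/K)+\tilde O(N^{-2})=o(p/N)$. This proves (1).

*Part (b).* For any fitted propensity, the AIPW score is affine in $(\beta_0,\beta_1)$. At their true values, its mean is the site's average treatment effect. The fitted outcome coefficients are independent of the fitted propensity and have bias $\tilde O(1/N)$. So the upload has bias $\tilde O(1/N)$.

All three fitted vectors have error $\tilde O(r)$, and inverse propensities have bounded moments when the propensity coefficient has norm at most $R$. Hence the estimated score differs from $\phi$ by $\tilde O(r)$. The final average uses $n-o(n)$ records, and its privacy noise has variance $o(1/n)$.

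The upload is therefore $n^{-1}\sum_i\phi_{ki}+\rho_k$, with $E\rho_k^2=o(1/n)$ and $E\rho_k=\tilde O(1/N)$. Averaging over the independent sites proves (2). ∎
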